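\documentclass[1p,times,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{rqm}[theorem]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fin}{\hfill\rule{1ex}{1ex}}

\begin{document}
\begin{frontmatter}

\title{Asymptotics of the empirical characteristic function estimator for stable seasonal fractional ARIMA via a first-order argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameters of a seasonal fractional ARIMA process with stable innovations can be estimated by fitting the Empirical Characteristic Function (ECF) of blocks of observations. A theorem of Ndongo, Diongue, Diop and Dossou-Gb\'et\'e (2012) states that this estimator is strongly consistent and asymptotically normal. Their argument bounds two orders of derivatives of the contrast and then invokes a general theorem of Knight and Yu (2002). This paper gives a short, direct proof in which the contrast is differentiated once. Three of the original technical conditions are no longer needed, and a fourth is weakened.
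\end{abstract}

\begin{keyword}
Stable ARFISMA process, Empirical characteristic function, Minimum distance, Martingale differences.
\end{keyword}
\end{frontmatter}

\section{Introduction}\noindent
The stable ARFISMA model of Diongue {\it et al.} \cite{DDN} adds seasonality to the infinite variance fractional ARIMA model of Kokoszka and Taqqu \cite{KT}. Its likelihood is intractable, but its Characteristic Function (CF) is explicit. This suggests the ECF method, studied by Heathcote \cite{Heathcote} for independent data and by Knight and Yu \cite{KY} for stationary series.\\

\noindent
Strong consistency and asymptotic normality of the ECF estimator in this model form the main result of Ndongo {\it et al.} \cite[Theorem 3.9]{N}. Their proof, the only one known to us, dominates the first and second derivatives of the contrast, separately in the tail index and in the other parameters. It leaves the statistical argument to \cite[Theorem 2.1]{KY}. The closest later work is that of Ljungdahl and Podolskij \cite{LP1,LP2} on stable moving averages in continuous time. Their multi-parameter result \cite[Theorem 2.7]{LP2} assumes short memory and a twice differentiable CF. It uses an implicit function theorem and a central limit theorem obtained by Malliavin calculus.\\

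\noindent
Our aim is to avoid second derivatives of the CF. They are awkward because the CF is built from $|x|^\alpha$ with $\alpha<2$, and they need not exist. The gradient of the CF, however, is H\"older continuous of every order below $\alpha-1$. This suffices to linearize the estimating equation, provided that the ECF converges slightly faster than $n^{\alpha/2-1}$. The condition $\sum|c_j|^{2(\alpha-1)}<\infty$ on the moving average coefficients, which is already assumed in \cite{N}, gives such a rate.\\

\noindent
First-order arguments are classical for minimum distance estimators when the empirical process converges at rate $n^{-1/2}$ (Pollard \cite{Pollard}, Millar \cite{Millar}). Here H\"older continuity compensates for a slower rate. To obtain that rate we follow the scheme of Liu {\it et al.} \cite{LXX}, who split martingale projections into a part treated by the von Bahr--Esseen inequality and a part treated in $L^2$; see also Surgailis \cite{Surgailis}. For the cosine, the addition formula provides the splitting. The last step is the martingale approximation of Gordin \cite{Gordin}, Hannan \cite{Hannan} and Heyde \cite{Heyde}, which we write out. No result of \cite{N} or \cite{KY} is used.\\

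\noindent
Section \ref{S2} recalls the model, and Section \ref{S3} defines the estimator and states the results. Section \ref{S4}, which the proofs do not need, illustrates the assumptions. A conclusion follows in Section \ref{S5}, and the proofs are in the appendices.

\section{Model}\label{S2}
\subsection{Stable distributions}\noindent
Let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. standard symmetric $\alpha$-stable variables, $1<\alpha\le2$. If $\sum|a_k|^\alpha<\infty$, then $\sum a_kZ_k$ converges almost surely and
\begin{equation}\label{stable}
\E\exp\Big(i\sum_k a_kZ_k\Big)=\exp\Big(-\sum_k|a_k|^\alpha\Big).
\end{equation}

\subsection{Stable ARFISMA model}\noindent
Fix a seasonal period $s$, and let $\phi,\Phi,\theta,\Theta$ be polynomials of fixed orders with constant term $1$. The vector $\delta$ collects their other coefficients and two memory parameters $d,D$. The process is $X_t=\sum_{j\ge0}c_jZ_{t-j}$, where $c_j=c_j(\delta)$ is defined by
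\[
F(z;\delta)=\sum_{j\ge0}c_jz^j=\frac{\theta(z)\Theta(z^s)}{\phi(z)\Phi(z^s)}(1-z)^{-d}(1-z^s)^{-D},\qquad |z|<1.
\]
Thus $c_0=1$, and we put $c_j=0$ for $j<0$. We call $\psi=(\alpha,\delta)$ \emph{admissible} if $\phi(z)\Phi(z^s)\ne0$ for $|z|\le1$ and
\[
1<\alpha\le2,\qquad |d+D|<1-1/\alpha,\qquad |D|<1-1/\alpha.
\]
Then $\sum|c_j|^\alpha<\infty$, as (\ref{decay}) below shows. Being a fixed function of the shifts of an i.i.d. sequence, $(X_t)$ is strictly stationary and ergodic.

\section{ECF method and asymptotic properties}\label{S3}
\subsection{ECF method}\noindent
Fix $m$ and form the blocks $Y_t=(X_t,\ldots,X_{t+m})'$. For $r\in\mathbb R^{m+1}$,
\[
r'Y_t=\sum_{j\ge0}x_jZ_{t+m-j},\qquad x_j=x_j(r;\delta)=\sum_{l=0}^m r_{l+1}c_{j+l-m}.
\]
By (\ref{stable}), the CF of a block is
\begin{equation}\label{cf}
c(r;\psi)=e^{-U(r;\psi)},\qquad U(r;\psi)=\sum_{j\ge0}|x_j(r;\delta)|^\alpha.
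\end{equation}
The data are generated under $\psi_0=(\alpha_0,\delta_0)$. Given a weight $g$ and a set $\Psi$ of admissible parameters, the ECF estimator $\widehat\psi_n$ is any measurable minimizer over $\Psi$ of
\[
I_n(\psi)=\int|\widehat c_n(r)-c(r;\psi)|^2g(r)\ud r,\qquad \widehat c_n(r)=\frac1n\sum_{t=1}^ne^{ir'Y_t}.
\]
We need one estimate for the CF and one for the ECF. A dot denotes the gradient in $\psi$, and $C$ is a constant that may change from line to line.

\begin{theorem}\label{smooth}\rm
Let $\psi_*=(\alpha_*,\delta_*)$ be admissible and let $1<\gamma<\alpha_*$. There are a ball $V$ centred at $\psi_*$ and constants $C,\eta>0$ such that (\ref{cf}) is continuously differentiable on $V$ and, for all $r$ and all $\psi,\widetilde\psi\in V$,
\[
|\dot c(r;\psi)|\le Ce^{-\eta|r|},\qquad
|\dot c(r;\psi)-\dot c(r;\widetilde\psi)|\le Ce^{-\eta|r|}\,|\psi-\widetilde\psi|^{\gamma-1}.
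\]
\end{theorem}
\textbf{Proof.} See Appendix A.

\begin{theorem}\label{rate}\rm
Let $1<\tau\le2$, let $(x_j)_{j\ge0}$ be a real sequence with $N=\sum|x_j|^{\alpha/\tau}<\infty$, and put $W_t=\sum_{j\ge0}x_jZ_{t-j}$. Then
\[
\E\Big|\sum_{t=1}^n(\cos W_t-\E\cos W_t)\Big|\le8\,n^{1/\tau}(N+N^\tau).
\]
\end{theorem}
\textbf{Proof.} See Appendix B.

\subsection{Asymptotic properties}\noindent
Define
\[
K_t=\int\big(\cos(r'Y_t)-c(r;\psi_0)\big)\,\dot c(r;\psi_0)\,g(r)\ud r,\qquad S_n=\frac1{\sqrt n}\sum_{t=1}^nK_t,
\]
\[
A=\sum_{h\in\mathbb Z}\cov(K_0,K_h),\qquad B=\int\dot c(r;\psi_0)\,\dot c(r;\psi_0)'g(r)\ud r.
\]

\begin{assump}\label{H1}\rm
The set $\Psi$ is compact, and $\psi_0$ is an interior point of it. In particular $\alpha_0<2$.
\end{assump}

\begin{assump}\label{H2}\rm
The weight $g$ is a probability density, and $\psi_0$ is the only zero in $\Psi$ of $I_0(\psi)=\int|c(r;\psi)-c(r;\psi_0)|^2g(r)\ud r$.
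\end{assump}

\begin{assump}\label{H3}\rm
$\sum_j|c_j(\delta_0)|^a<\infty$ for some $0<a<\alpha_0^2/2$.
\end{assump}

\begin{assump}\label{H4}\rm
Let $\Im_t=\sigma(K_k:k\le t)$, or alternatively $\Im_t=\sigma(Z_k:k\le t+m)$, and put $\nu_j=\E[K_0|\Im_{-j}]-\E[K_0|\Im_{-j-1}]$. Then $\E[K_0|\Im_{-l}]\to0$ in $L^2$ as $l\to\infty$, and $\sum_{j\ge0}(\E\,\nu_j'\nu_j)^{1/2}<\infty$.
\end{assump}

\begin{rqm}\rm The correspondence with \cite{N} is as follows.
\begin{itemize}
\item Assumptions \ref{H1} and \ref{H2} are their Assumptions 3.2, 3.5 and 3.7. Assumption \ref{H3} follows from their Assumption 3.3(a), used only at the true parameter, because
\[
\alpha_0^2/2-2(\alpha_0-1)=(2-\alpha_0)^2/2>0.
\]
Their Assumptions 3.3(b), 3.3(c) and 3.4 are not needed.
\item Assumption \ref{H4}, with the first filtration, is their Assumption 3.6. The last condition is misprinted there as $\sum\E[\nu_j'\nu_j]<0$, and we use its standard form \cite{Hannan,Heyde}. Section \ref{S41} explains why the square root belongs in it.
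\item Their statement involves $B^{-1}$, and so presupposes that this inverse exists. So does ours. Their Appendix B infers invertibility from the finiteness of the entries of $B$, which is not a valid inference (see Section \ref{S42}).
\item They write $A$ as a variance plus twice a one-sided sum of covariances. Our expression is the symmetric matrix with the same quadratic form.
\end{itemize}
\end{rqm}

\noindent The next result therefore contains Theorem 3.9 of \cite{N}.

\begin{theorem}\label{main}\rm
Let Assumptions \ref{H1} and \ref{H2} hold.
\begin{enumerate}
\item[(i)] $\widehat\psi_n\to\psi_0$ almost surely.
\item[(ii)] If Assumption \ref{H3} holds and $B^{-1}$ exists, then
\[
\sqrt n(\widehat\psi_n-\psi_0)=B^{-1}S_n+o_P(1)\,(1+|S_n|).
\]
\item[(iii)] If Assumption \ref{H4} holds as well, then the series $A$ converges absolutely and
\[
\sqrt n(\widehat\psi_n-\psi_0)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,B^{-1}AB^{-1}).
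\]
\end{enumerate}
\end{theorem}
\textbf{Proof.} See Appendix C.

\section{Illustration of the assumptions}\label{S4}
\subsection{The dependence condition}\label{S41}\noindent
Assumption \ref{H3} and Assumption \ref{H4} both hold under the short memory condition $\sum|c_j|^{\alpha_0/2}<\infty$ of Hsing \cite{Hsing}. Indeed, for the second filtration, the decomposition (\ref{split}) of Appendix B gives
\[
\sum_j\|\nu_j\|_2\le C\int\sum_j|x_j(r;\delta_0)|^{\alpha_0/2}e^{-\eta|r|}g(r)\ud r<\infty,
\]
and $\E[K_0|\Im_{-l}]\to0$ by the zero--one law. This covers $d=D=0$ and, by (\ref{decay}), the case $\max(d+D,D)<1-2/\alpha_0$. It also covers Assumption 3.3(a) of \cite{N} if that is required for every $\alpha\in(1,2]$: take $\alpha=1+\alpha_0/4$. Under that reading, their Assumption 3.6 can be omitted too.\\

\noindent
Under long memory, Assumption \ref{H4} is a real restriction. Without the square root it would always hold, since the $\nu_j$ are orthogonal, and yet $A$ can diverge. Take no ARMA part, $(\alpha_0,d,D)=(1.8,\,0.1,\,0)$, and $g$ supported in $[u,2u]^{m+1}$ with $u>0$ small. On this support $0<x_j<1$ and $x_j\asymp(j+1)^{-0.9}$, so $\partial_\alpha c>0$. Write $\widetilde x_j=x_j(\widetilde r;\delta_0)$. Then (\ref{stable}), convexity of the exponential and concavity of $t^{\alpha_0/2}$ give
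\[
\cov(\cos r'Y_0,\cos\widetilde r\,'Y_h)\ge c(r;\psi_0)c(\widetilde r;\psi_0)\sum_{j\ge0}\Big(x_j^{\alpha_0}+\widetilde x_{j+h}^{\,\alpha_0}-(x_j^2+\widetilde x_{j+h}^{\,2})^{\alpha_0/2}\Big).
\]
All terms are positive, and those with $h\le j\le2h$ contribute at least a constant times $h^{-0.62}$. Hence the first diagonal entry of $A$ is infinite.

\subsection{The matrix $B$}\label{S42}\noindent
Take no ARMA part, $s\ge2$, a Gaussian density $g$, and $\psi_0=(\alpha_0,0,0)$ interior to a compact $\Psi$. Let $e_1,\ldots,e_{m+1}$ be the unit vectors. Since $U(ue_1;\psi)=|u|^\alpha\sum|c_j|^\alpha$, the equation $I_0(\psi)=0$ forces $\alpha=\alpha_0$, then $d=c_1=0$, and then $D=c_s=0$. With Section \ref{S41}, this shows that all four assumptions hold. At $\psi_0$,
\[
\partial_\alpha U=\sum_l|r_l|^{\alpha_0}\log|r_l|,\qquad
\partial_dU=\alpha_0\sum_{l<k}\sgn(r_l)|r_l|^{\alpha_0-1}\frac{r_k}{k-l},
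\]
and $\partial_DU$ is $s$ times the last expression restricted to pairs with $s\mid k-l$.
\begin{itemize}
\item If $m<s$, then $\partial_DU\equiv0$ and $B$ is singular.
\item If $m\ge s$, the values of $\dot U$ at $2e_1$, $e_1+e_2$ and $e_1+e_{s+1}$ are linearly independent. So $B$ is invertible and Theorem \ref{main} applies in full. Yet $U(e_1;\alpha_0,d,0)\ge1+|d|^{\alpha_0}$ with equality at $d=0$, so the CF is not twice differentiable at $\psi_0$.
\end{itemize}

\section{Conclusion}\label{S5}\noindent
The limit theory of the ECF estimator for stable ARFISMA processes follows from the first-order condition, a H\"older bound and a moment bound. The linear expansion in Theorem \ref{main}(ii) does not use Assumption \ref{H4}. When that assumption fails, the expansion still reduces the study of the estimator to that of $\sum K_t$, for which \cite{LP1,LXX} suggest stable limits. We do not pursue this here.

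\section*{Appendix A: proof of Theorem \ref{smooth}}\noindent
$\bullet$ \textbf{The coefficients.} Fix $\kappa>\max(d_*+D_*,D_*)$ and put $\beta=1-\kappa$. The function $F$ is the product of $(1-z)^{-d-D}\prod_{\omega^s=1,\,\omega\ne1}(1-\omega z)^{-D}$ and a rational function with no pole in $|z|\le1$. Hence
\[
|\partial_z^2F(z;\delta)|\le C\sum_{\omega^s=1}|1-\omega z|^{-2-\kappa},\qquad|z|<1,
\]
uniformly for \emph{complex} $\delta$ near $\delta_*$. For $j\ge2$, Cauchy's formula on $|z|=1-1/j$ gives
\[
j(j-1)|c_j|\le C\int_{-\pi}^{\pi}(j^{-1}+|\lambda|)^{-2-\kappa}\ud\lambda\le Cj^{1+\kappa}.
\]
Each $c_j$ is a polynomial in $\delta$. By Cauchy's estimates, on a smaller neighbourhood of $\delta_*$,
\begin{equation}\label{decay}
|c_j|+|\partial_\delta c_j|+|\partial_\delta^2c_j|\le C(j+1)^{-\beta},\qquad j\ge0.
\end{equation}

\noindent
$\bullet$ \textbf{The exponent $U$.} By admissibility we may choose $\kappa$ so that $\beta\alpha_*>1$. Increasing $\gamma$ only strengthens the claim, so assume $\beta\gamma>1$. Take $V$ so small that (\ref{decay}) holds on it and $\alpha$ stays in a compact interval $J\subset(\gamma,3)$. For a function $f$ on $V$, let $[f]$ be the sum of $\sup|f|$, $\sup|\dot f|$ and the H\"older constant of order $\gamma-1$ of $\dot f$. This norm is complete and satisfies $[f_1f_2]\le C[f_1][f_2]$.

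Put $t_j=(1+|r|)(j+1)^{-\beta}$ and write $|x_j|^\alpha=t_j^\alpha\,|x_j/t_j|^\alpha$. By (\ref{decay}), $x_j/t_j$ and its first two derivatives in $\delta$ are bounded, uniformly in $j$ and $r$. The map $(u,\alpha)\mapsto|u|^\alpha$ has gradient $(\alpha\sgn(u)|u|^{\alpha-1},\,|u|^\alpha\log|u|)$, which is H\"older of order $\gamma-1$ on bounded subsets of $\mathbb R\times J$. Thus $[\,|x_j/t_j|^\alpha]\le C$. Also $[t_j^\alpha]\le C(t_j^\gamma+t_j^3)$, because $t^\alpha|\log t|^k\le C(t^\gamma+t^3)$ for $t>0$, $\alpha\in J$ and $k=0,1,2$. Since $\beta\gamma>1$, summing over $j$ gives
\[
[U(r;\cdot)]\le C(1+|r|)^3.
\]

\noindent
$\bullet$ \textbf{The CF.} The map $(r_{m+1},\ldots,r_1)\mapsto(x_0,\ldots,x_m)$ is triangular, with unit diagonal and bounded entries. So, for some $\eta>0$,
\[
U(r;\psi)\ge\sum_{j=0}^m(|x_j|-1)\ge2\eta|r|-m-1,\qquad\psi\in V.
\]
The supremum and the H\"older constant of $\dot c=-e^{-U}\dot U$ on $V$ are therefore at most $C(1+|r|)^6e^{-2\eta|r|}\le Ce^{-\eta|r|}$.\fin

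\section*{Appendix B: proof of Theorem \ref{rate}}\noindent
Let $\mathcal F_t=\sigma(Z_k:k\le t)$, $R_{t,j}=\sum_{i>j}x_iZ_{t-i}$ and $w_j=\exp(-\sum_{i<j}|x_i|^\alpha)\le1$. By (\ref{stable}),
\[
\E[\cos W_t\,|\,\mathcal F_{t-j}]=w_j\cos(x_jZ_{t-j}+R_{t,j}).
\]
As $j\to\infty$ this tends to $\E\cos W_t$ in $L^2$. Taking successive differences and using the addition formula, we get
\begin{equation}\label{split}
\cos W_t-\E\cos W_t=\sum_{j\ge0}(u_{t,j}-v_{t,j}),
\end{equation}
where
\[
u_{t,j}=w_j\big(\cos(x_jZ_{t-j})-e^{-|x_j|^\alpha}\big)\cos R_{t,j},\qquad
v_{t,j}=w_j\sin(x_jZ_{t-j})\sin R_{t,j}.
\]
Both variables are $\mathcal F_{t-j}$-measurable and have mean zero given $\mathcal F_{t-j-1}$.\\

\noindent
$\bullet$ \textbf{The cosine terms.} We have $\E(1-\cos xZ_0)^\tau\le2\,\E(1-\cos xZ_0)\le2|x|^\alpha$, so $\|u_{t,j}\|_\tau\le4|x_j|^{\alpha/\tau}$. The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum\xi_t|^\tau\le2\sum\E|\xi_t|^\tau$ for martingale differences $\xi_t$ and $1\le\tau\le2$. Apply it for each fixed $j$, and then sum over $j$:
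\begin{equation}\label{even}
\Big\|\sum_{t=1}^n\sum_{j\ge0}u_{t,j}\Big\|_\tau\le8n^{1/\tau}N.
\end{equation}

\noindent
$\bullet$ \textbf{The sine terms.} From (\ref{stable}) and $\big||a+b|^\alpha-|a-b|^\alpha\big|\le|4ab|^{\alpha/2}$ we obtain a familiar covariance bound (compare \cite[Lemma 5.1]{LP1}):
\begin{equation}\label{sine}
\Big|\E\sin\Big(\sum a_kZ_k\Big)\sin\Big(\sum b_kZ_k\Big)\Big|
=\tfrac12\Big|e^{-\sum|a_k-b_k|^\alpha}-e^{-\sum|a_k+b_k|^\alpha}\Big|\le2\sum|a_kb_k|^{\alpha/2}.
\end{equation}
In particular $\E v_{t,j}^2\le2|x_j|^\alpha$, so the orthogonal series $v_t=\sum_jv_{t,j}$ converges in $L^2$. Put $y_j=|x_j|^{\alpha/2}$ and $\rho_h=\sum_jy_jy_{j+h}$ for $h\ge0$. Only the products $v_{t,j}v_{t+h,j+h}$ contribute to $\E v_tv_{t+h}$. In each of them, the factor involving $Z_{t-j}$ is independent of the factor involving $R_{t,j}$ and $R_{t+h,j+h}$. Applying (\ref{sine}) to both factors gives
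\[
|\E v_tv_{t+h}|\le\sum_j2y_jy_{j+h}\cdot2\rho_h=4\rho_h^2.
\]
Let $\tau^*=\tau/(\tau-1)\ge2$ and define $b$ by $2/b=1+1/\tau^*$. Since $2/b=2-1/\tau\le\tau$, Young's convolution inequality gives $\|\rho\|_{\ell^{\tau^*}}\le\|y\|_{\ell^b}^2\le\|y\|_{\ell^{2/\tau}}^2=N^\tau$. By H\"older's inequality,
\[
\E\Big(\sum_{t=1}^nv_t\Big)^2\le8n\sum_{h=0}^{n-1}\rho_h^2\le8n^{2-2/\tau^*}N^{2\tau}=8n^{2/\tau}N^{2\tau}.
\]
Together with (\ref{split}) and (\ref{even}), this proves the theorem.\fin

\section*{Appendix C: proof of Theorem \ref{main}}\noindent
Let $\|\cdot\|_g$ be the norm of $L^2(g(r)\ud r)$, and put
\[
\varepsilon_n=\operatorname{Re}\widehat c_n-c(\cdot\,;\psi_0),\qquad\Delta_\psi=c(\cdot\,;\psi)-c(\cdot\,;\psi_0).
\]
Since the CF is real, $\widehat\psi_n$ minimizes $\|\varepsilon_n-\Delta_\psi\|_g^2$.\\

\noindent
$\bullet$ \textbf{Part (i).} For each $r$, the ergodic theorem gives $\varepsilon_n(r)\to0$ almost surely. By Fubini's theorem and bounded convergence, $\|\varepsilon_n\|_g\to0$ almost surely. Comparing the contrast at $\widehat\psi_n$ and at $\psi_0$ gives
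\[
I_0(\widehat\psi_n)^{1/2}=\|\Delta_{\widehat\psi_n}\|_g\le\|\varepsilon_n-\Delta_{\widehat\psi_n}\|_g+\|\varepsilon_n\|_g\le2\|\varepsilon_n\|_g\longrightarrow0.
\]
By Theorem \ref{smooth}, $I_0$ is continuous on the compact set $\Psi$. Its only zero is $\psi_0$, so $\widehat\psi_n\to\psi_0$ almost surely.\\

\noindent
$\bullet$ \textbf{Part (ii).} In Assumption \ref{H3} we may suppose that $a\ge\alpha_0/2$. Then $\tau=\alpha_0/a$ satisfies $1<2/\alpha_0<\tau\le2$. Choose $\gamma\in(2/\tau,\alpha_0)$, take $V$ and $\eta$ from Theorem \ref{smooth} at $\psi_0$, and put
\[
T_n=\int|\varepsilon_n(r)|\,e^{-\eta|r|}g(r)\ud r.
\]
Since $\sum_j|x_j(r;\delta_0)|^a\le C|r|^a$, Theorem \ref{rate} gives $\E|\varepsilon_n(r)|\le C(1+|r|)^2n^{1/\tau-1}$. Hence
\begin{equation}\label{small}
n^{1-\gamma/2}\,\E T_n\le Cn^{1/\tau-\gamma/2}\longrightarrow0.
\end{equation}
Almost surely, for large $n$, $\widehat\psi_n$ lies in $V$ and in the interior of $\Psi$. As $\dot c$ is bounded there, we may differentiate the contrast under the integral sign:
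\[
\int\Delta_{\widehat\psi_n}(r)\,\dot c(r;\widehat\psi_n)\,g(r)\ud r=\int\varepsilon_n(r)\,\dot c(r;\widehat\psi_n)\,g(r)\ud r.
\]
Put $h_n=\widehat\psi_n-\psi_0$ and $H_n=\sqrt n\,h_n$. By Theorem \ref{smooth}, the left side is $Bh_n+O(|h_n|^\gamma)$ and the right side is $n^{-1/2}S_n+O(|h_n|^{\gamma-1}T_n)$. Multiplying by $\sqrt n$ gives
\[
|BH_n-S_n|\le C|h_n|^{\gamma-1}|H_n|+Cn^{1-\gamma/2}T_n\,|H_n|^{\gamma-1}=o_P(1)\,(1+|H_n|),
\]
by part (i), (\ref{small}) and $0<\gamma-1<1$. Since $B$ is invertible, it follows that $|H_n|\le C(1+|S_n|)$ with probability tending to one. Substituting this into the last display proves (ii).\\

\noindent
$\bullet$ \textbf{Part (iii).} By (ii), it suffices to show that $S_n\to\mathcal N(0,A)$ in distribution. Let $P_k=\E[\,\cdot\,|\Im_k]-\E[\,\cdot\,|\Im_{k-1}]$. By Assumption \ref{H4}, $K_t=\sum_{j\ge0}P_{t-j}K_t$ in $L^2$, and $M_t=\sum_{j\ge0}P_tK_{t+j}$ converges in $L^2$. The $M_t$ are stationary, ergodic, square integrable martingale differences. For any such sequence, $n^{-1/2}\sum_{t=1}^nM_t\to\mathcal N(0,\E M_0M_0')$ in distribution (Billingsley \cite{Bill}, with the Cram\'er--Wold device).

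For fixed $j$, the sum $\sum_{t=1}^n(P_{t-j}K_t-P_tK_{t+j})$ telescopes to $2\min(j,n)$ orthogonal terms, each of norm $\|\nu_j\|_2$. By dominated convergence,
\[
\Big\|S_n-\frac1{\sqrt n}\sum_{t=1}^nM_t\Big\|_2\le\sum_{j\ge0}\sqrt{2\min(j/n,1)}\;\|\nu_j\|_2\longrightarrow0.
\]
Finally, $|\cov(K_0,K_h)|\le\sum_j\|\nu_j\|_2\|\nu_{j+|h|}\|_2$, which is summable in $h$. So $A$ converges absolutely, and $A=\lim\E S_nS_n'=\E M_0M_0'$.\fin

\begin{thebibliography}{00}
\bibitem{BE} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Annals of Mathematical Statistics, 36 (1965) 299--303.
\bibitem{Bill} P. Billingsley, The Lindeberg--L\'evy theorem for martingales. Proceedings of the American Mathematical Society, 12 (1961) 788--792.
\bibitem{DDN} A. K. Diongue, A. Diop and M. Ndongo, Seasonal fractional ARIMA with stable innovations. Statistics and Probability Letters, 78 (2008) 1404--1411.
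\bibitem{Gordin} M. I. Gordin, The central limit theorem for stationary processes. Doklady Akademii Nauk SSSR, 188 (1969) 739--741.
\bibitem{Hannan} E. J. Hannan, Central limit theorems for time series regression. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 26 (1973) 157--170.
\bibitem{Heathcote} C. R. Heathcote, The integrated squared error estimation of parameters. Biometrika, 64 (1977) 255--264.
\bibitem{Heyde} C. C. Heyde, On the central limit theorem for stationary processes. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 30 (1974) 315--320.
\bibitem{Hsing} T. Hsing, On the asymptotic distributions of partial sums of functionals of infinite-variance moving averages. Annals of Probability, 27 (1999) 1579--1599.
\bibitem{KY} J. L. Knight and J. Yu, Empirical characteristic function in time series estimation. Econometric Theory, 18 (2002) 691--721.
\bibitem{KT} P. S. Kokoszka and M. S. Taqqu, Fractional ARIMA with stable innovations. Stochastic Processes and their Applications, 60 (1995) 19--47.
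\bibitem{LXX} H. Liu, Y. Xiong and F. Xu, Limit theorems for functionals of long memory linear processes with infinite variance. arXiv:2304.02528 (2023).
\bibitem{LP1} M. M. Ljungdahl and M. Podolskij, A minimal contrast estimator for the linear fractional stable motion. arXiv:1911.04341 (2019).
\bibitem{LP2} M. M. Ljungdahl and M. Podolskij, Multi-dimensional parameter estimation of heavy-tailed moving averages. arXiv:2007.15301 (2020).
\bibitem{Millar} P. W. Millar, A general approach to the optimality of minimum distance estimators. Transactions of the American Mathematical Society, 286 (1984) 377--418.
\bibitem{N} M. Ndongo, A. K. Diongue, A. Diop and S. Dossou-Gb\'et\'e, Estimation for seasonal fractional ARIMA with stable innovations via the empirical characteristic function method. arXiv:1211.7262 (2012).
\bibitem{Pollard} D. Pollard, The minimum distance method of testing. Metrika, 27 (1980) 43--70.
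\bibitem{Surgailis} D. Surgailis, Stable limits of empirical processes of moving averages with infinite variance. Stochastic Processes and their Applications, 100 (2002) 255--274.
\end{thebibliography}
\end{document}
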